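\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\PY}{\mathcal{P_Y}}

\title{A Mixing Approach to Maximum Conditional Entropy Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why does maximizing a generalized conditional entropy under cross-moment constraints amount to fitting a regularized generalized linear model? Farnia and Tse derived this duality from the strong duality theorem of convex programming and the calculus of conjugate functions. In this paper, we prove it by mixing two distributions and expanding a square. The argument needs no separating hyperplane, no minimax theorem and no derivative, and it treats general losses, norms and feature distributions. It covers every case in which Slater's condition holds. For the logarithmic, 0-1 and quadratic losses it also covers exact moment matching, where that condition can fail. Examples show that the statement cannot hold with no condition at all. The same inequality also replaces Sion's theorem in the proof that a robust Bayes decision rule exists.
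\end{abstract}

\section{Introduction}

In minimax supervised learning, a rule for predicting $Y$ from $\bX\in\R^d$ is judged by its largest expected loss over a set of distributions compatible with the data. Gr\"unwald and Dawid \cite{GD} showed that the least favorable distribution in such a game maximizes an entropy determined by the loss. Finding that distribution is a problem with as many variables as there are feature-label pairs. Can it be traded for the fitting of a few linear coefficients?

For Shannon entropy, Berger et al.\ \cite{berger} showed that it can, and the resulting model is logistic regression. Farnia and Tse \cite{FT} answered the question for general losses. Their set $\Gamma(Q)$ fixes the feature marginal of a distribution $Q$ and keeps each cross-moment $\E[\theta_i(Y)\bX]$ within $\epsilon_i$ of its value under $Q$. Their main result \cite[Theorem 2]{FT} is the identity
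\begin{equation}\label{eq:FT}
\max_{P\in\Gamma(Q)} H(Y|\bX)\;=\;\min_{\bA\in\R^{t\times d}}\;\E_Q\bigl[F_{\bt}(\bA\bX)-\bt(Y)^T\bA\bX\bigr]+\sum_{i=1}^t\epsilon_i\|\bA_i\|_*,
\end{equation}
together with the formula $\E_{P^*}[\bt(Y)|\bX=\bx]=\nabla F_{\bt}(\bA^*\bx)$ relating the two optimizers. The notation is recalled in Section \ref{sec:setup}.

The proof in \cite{FT} forms a Lagrangian, invokes strong duality under Slater's condition, and obtains the mean formula from a theorem on subdifferentials of conjugates. Its hard step is thus the separation argument inside the strong duality theorem. Related results rest on tools of the same kind: \cite{altun,dudik} apply Fenchel duality to divergence minimization; \cite{MSP} uses a minimax theorem and convex duality for general losses on finite alphabets; \cite{MRG} verifies an interiority condition for Fenchel duality under 0-1 loss; \cite{GPT} derives identities of the form \eqref{eq:FT} on finite alphabets by conjugate duality; and \cite{WF} obtains a saddle point for matrix entropies from Kakutani's theorem. When $F_{\bt}$ is differentiable and a minimizer exists, there is a more direct route, since stationarity of $\bA^*$ gives the moment constraints (see, e.g., \cite{lossOI}). That route leaves out the 0-1 loss, which is the principal application in \cite{FT}.

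We prove the duality in three steps:
\begin{enumerate}[noitemsep,topsep=2pt]
\item We write the gap between the two objectives as a sum of nonnegative terms.
\item We replace the moment constraints by a quadratic penalty, and show by mixing two distributions that the penalized value is at least the right side of \eqref{eq:FT}, however heavy the penalty.
\item We let the weight of the penalty tend to infinity.
\end{enumerate}
Step 2 takes the place of strong duality and consists of one displayed inequality. It compares a supremum with itself, so it needs neither a maximizer nor a topology on the distributions. The mean formula is the equality case of Step 1. For an empirical $Q$ and finitely many labels, the deepest fact used is the Bolzano--Weierstrass theorem.

The ingredients have a history. Quadratic penalties were used by McShane \cite{mcshane} to prove the multiplier rule for smooth problems; see \cite{HS} for a recent version. Our mixing inequality is the one-step estimate of the conditional gradient method \cite{FW,bach}, which has been applied to moment matching \cite{herding} and to penalized constraints \cite{yurtsever}. Step 1 is the usual Fenchel--Young decomposition, written with the slack variables of \cite{FT}. Our contribution is to observe that a single such estimate, followed by two suprema, is enough to prove \eqref{eq:FT}.

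\section{Two Examples}\label{sec:two}

Identity \eqref{eq:FT} is stated in \cite{FT} without regularity conditions, and Slater's condition is asserted in its proof. The following examples determine how the statement has to be read. In both, $d=1$ and $X\equiv1$.

\subsection{Logarithmic Loss: No Minimizer}
Let $Y\in\{0,1\}$, $\theta(y)=y$ and $\epsilon=0$, and let $Y=0$ under $Q$. Then $\Gamma(Q)=\{Q\}$ and the left side of \eqref{eq:FT} is $0$. The objective on the right is $\log(1+e^A)$, whose infimum $0$ is not attained. This is the familiar behavior of logistic regression on separable data. Slater's condition fails, yet the two values agree, and our proof covers this case.

\subsection{Discontinuous Loss: A Gap, or No Maximizer}\label{sec:gap}
Let $\mathcal{Y}=[-1,1]$ and $\bt(y)=(y,y_+^2)$, where $y_+=\max\{y,0\}$. Suppose there is one action, with loss $\mathbf{1}(y\neq0)$. Let $\epsilon_1=\epsilon_2=0$, and let $Y=0$ under $Q$. The constraints $\E[Y]=\E[Y_+^2]=0$ force $Y=0$, so the left side of \eqref{eq:FT} is $0$. For every $\bz$, the function $\bz^T\bt(y)$ has a nonzero maximizer: if $0$ is a maximizer then $z_1=0$, and $-1$ is another. Hence $F_{\bt}(\bz)=1+\max_y\bz^T\bt(y)\ge1=F_{\bt}(\mathbf{0})$, and the right side is $1$. All the maxima and minima exist, but the identity fails.

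A variant shows that the maximum can be missing even when $\epsilon>0$. Take $\theta(y)=y$, the loss $(3+y-y_+^2)\mathbf{1}(y\ne0)$, $\epsilon=1/2$, and $Y=-1/2$ under $Q$. Feasible distributions have $\E[Y]\le0$, so their entropy $3+\E[Y]-\E[Y_+^2]-3P(Y=0)$ is less than $3$. Point masses at $y\uparrow0$ approach $3$.

\section{Conditional Entropy and the Mixing Inequality}\label{sec:setup}

This section fixes the setting and states the lemma on which the rest of the paper depends.

\subsection{Entropies, Distribution Sets, Residuals}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors or matrices. The norm $\|\cdot\|$ on $\R^d$ is arbitrary, $\|\cdot\|_*$ is its dual, $\bA_i$ is the $i$th row of $\bA$, and $\epsilon_1,\dots,\epsilon_t\ge0$.

Fix a loss $L:\mathcal{Y}\times\mathcal{A}\to[0,\infty]$, an encoding $\bt:\mathcal{Y}\to\R^t$, and a convex set $\PY$ of distributions on $\mathcal{Y}$. By default $\PY$ contains all distributions; a smaller set is needed for the quadratic loss. For $p\in\PY$ define
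\[
H(p)=\inf_{a\in\mathcal{A}}\E_p[L(Y,a)],\qquad \mu(p)=\E_p[\bt(Y)],\qquad f_p(\bz)=H(p)+\mu(p)^T\bz,
\]
and let $F_{\bt}=\sup_{p\in\PY}f_p$. The entropy $H$ is nonnegative and, as an infimum of expectations, concave. So that conditional entropies are defined, we take $\mathcal{Y}$ to be standard Borel and $\bt$, $L(\cdot,a)$, $\PY$, $H$ to be Borel. We assume throughout that
\begin{equation}\label{eq:bounded}
\sup_{p\in\PY}H(p)<\infty,\qquad b:=\sup_{p\in\PY}\E_p|\bt(Y)|<\infty,\qquad \E_Q|\bX|<\infty .
\end{equation}
For the default $\PY$, the first two conditions say exactly that $F_{\bt}$ is real-valued, as its definition in \cite{FT} requires. Indeed, $H\le F_{\bt}(\mathbf{0})$, and point masses give $\pm\theta_i(y)\le F_{\bt}(\pm\mathbf{e}_i)$. The third condition makes the cross-moments exist.

Call $P$ \emph{admissible} if $P_{\bX}=Q_{\bX}$ and its conditionals $p_{\bx}=P_{Y|\bX=\bx}$ lie in $\PY$. Its conditional entropy is $H_P(Y|\bX)=\E[H(p_{\bX})]$. Put
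\[
\bM=\E_Q[\bt(Y)\bX^T],\qquad \mathcal{B}=\{\bU\in\R^{t\times d}:\ \|\bU_i\|\le\epsilon_i\ \text{for all } i\}.
\]
The distribution set and the regularized objective are
\begin{align*}
\Gamma(Q)&=\bigl\{P\ \text{admissible}:\ \E_P[\bt(Y)\bX^T]-\bM\in\mathcal{B}\bigr\},\\
D(\bA)&=\E[F_{\bt}(\bA\bX)]-\langle\bA,\bM\rangle+\textstyle\sum_{i}\epsilon_i\|\bA_i\|_* .
\end{align*}
We assume that $\bM$ exists and $\Gamma(Q)\neq\emptyset$. Both are automatic when $Q$ is admissible, and in particular for the default $\PY$.

Finally, let $\mathcal{W}$ be the convex set of pairs $w=(P,\bU)$ with $P$ admissible and $\bU\in\mathcal{B}$. The entropy and the \emph{residual} of a pair are
\begin{equation}\label{eq:hr}
h(w)=\E[H(p_{\bX})],\qquad r(w)=\E[\mu(p_{\bX})\bX^T]-\bM-\bU .
\end{equation}
The function $h$ is concave, $r$ is affine, and both are bounded by \eqref{eq:bounded}. A distribution belongs to $\Gamma(Q)$ precisely when it is part of a pair with zero residual.

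\subsection{The Mixing Inequality}
The lemma says that if no linear penalty on $r$ can push the optimal value below $\gamma$, then no quadratic penalty can. All the numbered results are proved in the Appendix.

\begin{lem}\label{lem:mix}
Let $\mathcal{W}$ be any nonempty convex set, $h:\mathcal{W}\to\R$ bounded and concave, and $r:\mathcal{W}\to\R^k$ bounded and affine. Suppose that $\gamma\in\R$ satisfies $\sup_{w}\{h(w)+\langle \mathbf{a},r(w)\rangle\}\ge\gamma$ for all $\mathbf{a}\in\R^k$. Then for every $\lambda>0$,
\[
\sup_{w\in\mathcal{W}}\bigl\{h(w)-\lambda|r(w)|^2\bigr\}\;\ge\;\gamma .
\]
\end{lem}

The reason is that, to first order, the quadratic penalty acts near $w$ as a linear penalty proportional to $r(w)$. If $w$ scores below $\gamma$, we can improve it by mixing in a little of a good response to that linear penalty.

\section{Duality via the Mixing Inequality}\label{sec:duality}

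Lemma \ref{lem:mix} produces pairs with high entropy and arbitrarily small residual. By Section \ref{sec:gap}, some condition is needed to pass from a small residual to none. Either of the following is enough.
\begin{itemize}[leftmargin=2.4em,topsep=2pt]
\item[(A)] \emph{Interior point.} The zero matrix is in the relative interior of $r(\mathcal{W})$.
\item[(B)] \emph{Closedness.} The set $S=\{(\mu(p),s):\ p\in\PY,\ 0\le s\le H(p)\}\subset\R^{t+1}$ is closed.
\end{itemize}
Condition (A) holds for every loss if $Q$ is admissible and all $\epsilon_i>0$, because the pairs $(Q,\bU)$ give $r(\mathcal{W})\supseteq-\mathcal{B}$. It is also implied by Slater's condition, which asks for a zero of $r$ in the relative interior of $\mathcal{W}$. Condition (B) involves neither $Q$ nor the $\epsilon_i$.

\begin{thm}\label{thm:duality}
If (A) or (B) holds, then
\begin{equation}\label{eq:duality}
\sup_{P\in\Gamma(Q)}H_P(Y|\bX)\;=\;\inf_{\bA\in\R^{t\times d}}\;\E_Q\bigl[F_{\bt}(\bA\bX)-\bt(Y)^T\bA\bX\bigr]+\sum_{i=1}^t\epsilon_i\|\bA_i\|_* .
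\end{equation}
The infimum is attained under (A), and the supremum under (B). Any maximizer $P^*$ and minimizer $\bA^*$ satisfy
\begin{equation}\label{eq:mean}
\E_{P^*}[\bt(Y)\,|\,\bX=\bx]\in\partial F_{\bt}(\bA^*\bx)\qquad\text{for $Q_{\bX}$-almost every }\bx .
\end{equation}
In particular, this mean equals $\nabla F_{\bt}(\bA^*\bx)$ wherever the gradient exists.
\end{thm}

\subsection{Scope of Theorem \ref{thm:duality}}
Under either condition, \eqref{eq:FT} holds as written whenever its maximum and minimum exist, and under both conditions they do exist. Case (A) contains everything that the argument from Slater's condition establishes. Case (B) adds exact moment matching at the boundary. Section \ref{sec:two} shows that (B) alone does not give a minimizer, that (A) alone does not give a maximizer, and that with neither the values can differ.

Moreover, (B) cannot be weakened when the set of means $\mu(\PY)$ is closed, as it is for the default $\PY$ on finitely many labels. To see this, suppose that \eqref{eq:duality} holds, with a maximizer, for all $Q$ and all $\epsilon_i$. Let $(m,s)$ be in the closure of $S$. Choose $X\equiv1$, all $\epsilon_i=0$, and $Q_Y\in\PY$ with mean $m$. Taking limits gives $F_{\bt}(\bz)\ge s+m^T\bz$, so $D\ge s$ everywhere. The maximizer then has mean $m$ and entropy at least $s$, which means that $(m,s)\in S$.

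\subsection{Examples}\label{sec:examples}
We check that (B) holds for each of the three losses treated in \cite{FT}. For finite $\mathcal{Y}$ and the default $\PY$, it holds whenever $H$ is upper semicontinuous, since $S$ is then a linear image of the compact set $\{(p,s):0\le s\le H(p)\}$. This includes every real-valued loss, because $H$ is in that case an infimum of continuous functions.

\subsubsection{Logarithmic Loss: Logistic Regression}
Let $\mathcal{Y}=\{1,\dots,t+1\}$ and $\theta_i(y)=\mathbf{1}(y=i)$ for $i\le t$. Shannon entropy is continuous, so (B) holds. Here $F_{\bt}(\bz)=\log(1+\sum_ie^{z_i})$, and Theorem \ref{thm:duality} applies to logistic regression with or without regularization, separable data included.

\subsubsection{0-1 Loss: Maximum Entropy Machine}
With the same encoding, $H(p)=1-\max_yp(y)$ is continuous, so (B) holds. For two labels,
\[
F_{\bt}(z)=\max_{0\le m\le1}\bigl\{\min(m,1-m)+zm\bigr\}=\max\Bigl\{0,\ \frac{1+z}{2},\ z\Bigr\},
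\]
which gives the minimax hinge loss of \cite{FT}. The corners of $F_{\bt}$ need no separate treatment.

\subsubsection{Quadratic Loss: Linear Regression}
Following \cite{FT}, let $\theta(y)=y$ and $\PY=\{p:\E_p[Y^2]\le\rho^2\}$. A member of $\PY$ with mean $m$ has variance at most $\rho^2-m^2$, with equality for the distribution on $\{-\rho,\rho\}$ that has this mean. Thus $S=\{(m,s):0\le s\le\rho^2-m^2\}$ is closed, and $F_{\bt}(z)=\max_{|m|\le\rho}\{\rho^2-m^2+zm\}$ is a Huber function plus a constant. The adjusted duality used in \cite{FT} for regression is therefore also a case of Theorem \ref{thm:duality}.

\section{Robust Bayes Decision Rules}

The maximum entropy problem is linked to prediction by a saddle-point theorem \cite[Theorem 1.A]{FT}, whose original proof relies on Sion's minimax theorem. It is not needed for Theorem \ref{thm:duality}, but it follows from the same lemma, applied with $h=0$.

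\begin{thm}\label{thm:saddle}
Let $\Gamma$ be a nonempty closed convex set of distributions on a finite set $\mathcal{X}\times\mathcal{Y}$. Suppose that the risk set $\{[L(y,a)]_{y\in\mathcal{Y}}:a\in\mathcal{A}\}$ is closed and bounded. Then some $P^*$ maximizes $H(Y|X)$ over $\Gamma$, and some randomized rule $\psi^*$ satisfies
\[
\E_P[L(Y,\psi^*(X))]\;\le\;H_{P^*}(Y|X)\;\le\;\E_{P^*}[L(Y,\psi(X))]
\]
for all $P\in\Gamma$ and all randomized rules $\psi$. Thus $\psi^*$ is minimax over $\Gamma$ and Bayes for $P^*$.
\end{thm}

The companion result \cite[Theorem 1.B]{FT}, which assumes that Bayes rules vary continuously, already has a short direct proof there, and we do not revisit it.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mix}}
Let $\varphi=h-\lambda|r|^2$. Both $\sigma=\sup\varphi$ and $K=\sup|r|$ are finite. Fix $\tau\in(0,1)$ and $w\in\mathcal{W}$, and set $\mathbf{a}=-2\lambda(1-\tau)r(w)$. For any $w'\in\mathcal{W}$, expand $|(1-\tau)r(w)+\tau r(w')|^2$, and use the concavity of $h$ and $(1-\tau)^2\le1-\tau$, to get
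\begin{equation}\label{eq:mix}
\sigma\;\ge\;\varphi\bigl((1-\tau)w+\tau w'\bigr)\;\ge\;(1-\tau)\varphi(w)+\tau\bigl(h(w')+\langle\mathbf{a},r(w')\rangle\bigr)-\lambda\tau^2K^2 .
\end{equation}
Taking the supremum over $w'$ and then over $w$ gives $\sigma\ge(1-\tau)\sigma+\tau\gamma-\lambda\tau^2K^2$. Hence $\sigma\ge\gamma-\lambda\tau K^2$, and we let $\tau\to0$. \qed

\subsection{Proof of Theorem \ref{thm:duality}}
Let $V$ and $D^*$ be the left and right sides of \eqref{eq:duality}, and let $h$ and $r$ be as in \eqref{eq:hr}.

\subsubsection{The Gap and the Penalized Value}
Substituting the definitions, for every $\bA$ and every $w=(P,\bU)$ we have
\begin{equation}\label{eq:gap}
D(\bA)-h(w)-\langle\bA,r(w)\rangle=\E\bigl[F_{\bt}(\bA\bX)-f_{p_{\bX}}(\bA\bX)\bigr]+\sum_{i=1}^t\bigl(\epsilon_i\|\bA_i\|_*+\langle\bA_i,\bU_i\rangle\bigr).
\end{equation}
The integrand and the summands are nonnegative, by the definitions of $F_{\bt}$ and of the dual norm. A suitable $\bU\in\mathcal{B}$ makes the summands zero. A nearly optimal $p_{\bx}$ for each $\bx$ makes the integrand uniformly small.

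To make the latter choice measurably, cut $\R^t$ into countably many cubes of diameter $\delta$. Pick a point $\bz_j$ in the $j$th cube and $p_j\in\PY$ with $f_{p_j}(\bz_j)\ge F_{\bt}(\bz_j)-\delta$, and let $p_{\bx}=p_j$ when $\bA\bx$ is in that cube. Since $F_{\bt}$ and all the $f_p$ are $b$-Lipschitz, the integrand is at most $(1+2b)\delta$. Therefore
\begin{equation}\label{eq:lagr}
D(\bA)=\sup_{w\in\mathcal{W}}\bigl\{h(w)+\langle\bA,r(w)\rangle\bigr\}.
\end{equation}
Pairs with zero residual show that $0\le V\le D^*\le D(\mathbf{0})<\infty$. Lemma \ref{lem:mix} with $\gamma=D^*$ now gives
\begin{equation}\label{eq:pen}
\sup_{w\in\mathcal{W}}\bigl\{h(w)-\lambda|r(w)|^2\bigr\}\ge D^*\qquad\text{for every }\lambda>0 .
\end{equation}

\subsubsection{Passing to the Limit under (A)}
Let $\mathcal{E}$ be the linear span of $r(\mathcal{W})$. By (A), there is $c>0$ such that every matrix in $\mathcal{E}$ of norm at most $c$ is a residual. Given $w$ with $r=r(w)\ne\mathbf{0}$, choose $w'$ with residual $-c\,r/|r|$. The mixture $(cw+|r|w')/(c+|r|)$ has zero residual. As $h$ is concave and nonnegative, $V\ge c\,h(w)/(c+|r|)$, and this also holds if $r=\mathbf{0}$. Hence
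\[
h(w)-\lambda|r|^2\;\le\;V+\frac{V}{c}|r|-\lambda|r|^2\;\le\;V+\frac{V^2}{4\lambda c^2}.
\]
Letting $\lambda\to\infty$ in \eqref{eq:pen} yields $D^*\le V$. By \eqref{eq:lagr}, $D$ is Lipschitz, depends only on the orthogonal projection of $\bA$ onto $\mathcal{E}$, and satisfies $D(\bA)\ge c|\bA|$ on $\mathcal{E}$. So it attains its infimum.

\subsubsection{Passing to the Limit under (B)}
The set $S$ is compact, and it is convex because $H$ is concave. In the Hilbert space $L^2(Q_{\bX};\R^{t+1})\times\R^{t\times d}$, let $C_n$ consist of the triples $v=(m(\cdot),s(\cdot),\bU)$ such that $(m(\bX),s(\bX))\in S$ almost surely, $\bU\in\mathcal{B}$, and
\begin{equation}\label{eq:Cn}
\E[s(\bX)]-n\,\bigl|\E[m(\bX)\bX^T]-\bM-\bU\bigr|^2\;\ge\;D^*-1/n .
\end{equation}
These sets are decreasing, bounded and convex. They are nonempty by \eqref{eq:pen}, with $m(\bx)=\mu(p_{\bx})$ and $s(\bx)=H(p_{\bx})$. They are closed by dominated convergence along an almost surely convergent subsequence.

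The $C_n$ have a common point. For an empirical $Q$ this is compactness in finite dimensions, and in general the standard parallelogram argument applies. Namely, the numbers $\alpha_n=\inf_{v\in C_n}|v|^2$ increase to a finite limit $\alpha$. Pick $v_n\in C_n$ with $|v_n|^2\le\alpha+1/n$. For $k\ge n$ the midpoint of $v_k$ and $v_n$ lies in $C_n$, so $|v_k-v_n|^2\le4(\alpha+1/n-\alpha_n)\to0$. The limit of the $v_n$ lies in every $C_n$.

At a common point, \eqref{eq:Cn} forces $\E[m(\bX)\bX^T]-\bM=\bU$ and $\E[s(\bX)]\ge D^*$. By the definition of $S$, we can choose $p_{\bx}\in\PY$ with $\mu(p_{\bx})=m(\bx)$ and $H(p_{\bx})\ge s(\bx)$. This gives a member of $\Gamma(Q)$ with conditional entropy at least $D^*$. So $V=D^*$, and the supremum is attained.

The measurability of this last choice is automatic for discrete $Q_{\bX}$. It is also immediate for the three losses of Section \ref{sec:examples}, where $p_{\bx}$ can be taken to be an affine function of $m(\bx)$. In the remaining cases it is supplied by the measurable selection theorem \cite[Theorems 18.1 and 21.10]{kechris}: if $Z,Z'$ are standard Borel spaces, $\nu$ is a distribution on $Z$, and a Borel set $G\subseteq Z\times Z'$ has a nonempty section over $\nu$-almost every $z$, then some Borel map $g$ satisfies $(z,g(z))\in G$ for $\nu$-almost every $z$. We apply it to $G=\{(\bx,p)\in\R^d\times\PY:\mu(p)=m(\bx),\ H(p)\ge s(\bx)\}$, using Borel versions of $m$ and $s$.

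\subsubsection{The Conditional Mean}
Let $P^*$ and $\bA^*$ be optimal, and complete $P^*$ to a pair with zero residual. The left side of \eqref{eq:gap} is then $D^*-V=0$, so the nonnegative integrand vanishes almost surely. Thus for almost every $\bx$ and all $\bz$,
\[
F_{\bt}(\bz)\;\ge\;f_{p^*_{\bx}}(\bz)\;=\;F_{\bt}(\bA^*\bx)+\mu(p^*_{\bx})^T(\bz-\bA^*\bx).
\]
By the definition of a subgradient, this is \eqref{eq:mean}. \qed

\subsection{Proof of Theorem \ref{thm:saddle}}
Let $C\subset[0,\infty)^{\mathcal{X}\times\mathcal{Y}}$ be the set of expected loss tables of rules that randomize among finitely many actions. It is a product of copies of the convex hull of the risk set, so it is compact and convex. The function $H_P(Y|X)=\min_{\ell\in C}\langle P,\ell\rangle$ is continuous, and it reaches its maximum $V$ over $\Gamma$ at some $P^*$.

Fix $P_1,\dots,P_k\in\Gamma$. On $\mathcal{W}=C\times[0,V]^k$ let $h=0$ and $r_j(\ell,u)=u_j-\langle P_j,\ell\rangle$. Let $\mathbf{a}\in\R^k$. Every mixture of the $P_j$ has conditional entropy at most $V$, so some $\ell\in C$ satisfies
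\[
\sum_j(a_j)_+\langle P_j,\ell\rangle\le V\sum_j(a_j)_+ .
\]
With this $\ell$ and $u_j=V\cdot\mathbf{1}(a_j>0)$, we get $\langle\mathbf{a},r(\ell,u)\rangle\ge0$. Lemma \ref{lem:mix} with $\gamma=0$ therefore gives $\inf|r|=0$, and the infimum is attained because $\mathcal{W}$ is compact. Hence some $\ell\in C$ has $\langle P_j,\ell\rangle\le V$ for all $j$.

The compact sets $\{\ell\in C:\langle P,\ell\rangle\le V\}$, for $P\in\Gamma$, thus have the finite intersection property, and so they have a common point. A rule $\psi^*$ with that loss table satisfies the first inequality of the theorem. The second inequality holds by the definition of conditional entropy. \qed

\end{document}
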